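# Nonparametric inference for first-price auctions with unrestricted heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-price auctions with $n$ symmetric risk-neutral bidders, independent private values and no binding reserve price. Each auction has its own value distribution, known to the bidders but not to the econometrician, who observes all bids. The value densities are smooth and positive on compact intervals, and the way they vary across auctions is unrestricted. First, the mean of a bounded symmetric function of the values is identified throughout the model if and only if the function is affine in each ordered losing value and does not involve the winning value. Such means have closed-form unbiased estimators. Second, under uniform bounds on the densities and $s$ derivatives, the widest identified set for the average density, at a point uniformly interior to the supports, has length of exact order $n^{-2s}$ as $n$ grows. Third, given those bounds, we construct a confidence band for that density which is valid in finite samples under any heterogeneity. Suppose there is in fact one auction type, or finitely many whose highest bids differ from all other endpoints of the bid supports. Then, for every $n\ge2$ and away from finitely many points, the band shrinks at the optimal rate of Guerre et al. (2000).

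*JEL classification:* C14, D44

*Keywords:* First-price auctions; Unobserved heterogeneity; Quantiles; Partial identification; Confidence bands; Optimal reserve price

## 1. Introduction

Guerre et al. (2000), henceforth GPV, showed how to estimate the probability density function (PDF) of private values from first-price bids, and found the best possible rate. Marmer and Shneyerov (2012) used quantiles to obtain an asymptotically normal estimator, and with it confidence sets for the PDF and the optimal reserve price. Later work added uniform bands, quantile regression and inference on counterfactuals (Ma et al., 2019; Gimenes and Guerre, 2022; Andreyanov and Franguridi, 2021). These methods require that the econometrician observe every characteristic of the auction that is common knowledge among the bidders. This paper asks what can be learned without that requirement, and without a model of the missing characteristics.

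To see the difficulty, consider an auction with $n$ bidders and write $m=n-1$. If the bids have cumulative distribution function (CDF) $G$ and PDF $g$, the value behind a bid $b$ is

$$\xi(b)=b+\frac{G(b)}{m\,g(b)}. \tag{1}$$

Equivalently, the quantile functions $Q$ of values and $q$ of bids satisfy

$$Q(\tau)=q(\tau)+\frac{\tau}{m}\,q'(\tau), \tag{2}$$

as in Haile et al. (2003) and Marmer and Shneyerov (2012). When every auction has its own $G$, we see only $n$ draws from it, so (1) cannot be estimated consistently.

Eq. (2), however, is linear, and it has an exact counterpart within a single auction. Order the bids as $b_{(1)}\le\dots\le b_{(n)}$ and put

$$\tilde v_{(k)}=b_{(k)}+\frac km\,\bigl(b_{(k+1)}-b_{(k)}\bigr),\qquad k=1,\dots,n-1. \tag{3}$$

Whatever the value distribution, $\tilde v_{(k)}$ has the same mean as the $k$-th lowest value $v_{(k)}$. The case $k=n-1$ is revenue equivalence.

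Our first result determines how far this goes. The mean of a bounded symmetric function of the $n$ values is identified under every form of heterogeneity exactly when the function is a linear combination of products of distinct ordered losing values. Revenue with fewer bidders or more units is therefore always identified. Revenue under a binding reserve price, bidder surplus and the CDF of values are not.

Our second result measures the failure of identification for the PDF. Suppose the PDFs have $s$ uniformly bounded derivatives and $v$ is uniformly interior to their supports. The worst-case length of the identified set for the average PDF at $v$ is then of exact order $n^{-2s}$. This is much smaller than the gap between bids and values, which is of order $1/n$.

Our third result concerns inference from $L$ auctions with $n\ge2$ fixed. Given the smoothness bounds, we construct one confidence band that covers the average PDF under every form of heterogeneity. If there is no heterogeneity, or there are finitely many types satisfying a condition on the endpoints of their supports, its width away from finitely many points is of order $(\log L/L)^{s/(2s+3)}$. This is the GPV rate, which cannot be improved even when heterogeneity is known to be absent. A confidence set for the optimal reserve price follows.

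Most earlier work restricts the heterogeneity; see Haile and Kitamura (2019) for a survey. It is separable in Krasnokutskaya (2011), and scalar and ordered in Hu et al. (2013), D'Haultfœuille and Février (2015) and Luo et al. (2022). The closest paper is Armstrong (2013), who allows general heterogeneity and bounds bidder profits and other quantities related to mean values. Aradillas-López et al. (2013) obtain bounds for ascending auctions, where (1) is not needed. To our knowledge, the characterization, the order of the identified set and the rate for robust bands are new.

Several of our tools have precedents. Chawla et al. (2014) use the linearity of rank-based revenue in bid quantiles, without heterogeneity. The link between unbiased estimation and polynomial functionals goes back to Halmos (1946), and Davezies et al. (2021) use polynomial approximation to bound effects in panel models. Luo and Xiao (2019) exploit variation in supports, and Guerre and Luo (2019) exploit the jump of the bid PDF at the highest bid. Vandermeulen and Scott (2019) study when a finite mixture is unique among mixtures with any number of components.

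Section 2 defines the model. Sections 3–5 present the three results, and Section 6 concludes. Proofs are in the Appendix.

## 2. Definitions

The data are $\{b_{il}:i=1,\dots,n;\ l=1,\dots,L\}$, with bidders labelled at random.

**Assumption 1.** (a) The CDFs $F_1,\dots,F_L$ are i.i.d. with an unknown law $\mu$.

(b) Given these CDFs, the values are independent, and the $n\ge2$ values in auction $l$ have CDF $F_l$.

(c) Bidders are risk neutral, know $n$ and $F_l$, and play the symmetric equilibrium. There is no binding reserve price.

We use two classes of value distributions.

- $\mathcal F_\infty$ contains the CDFs supported on a compact subinterval of $(0,1)$, on which the PDF $f$ is positive and infinitely differentiable.
- $\mathcal F=\mathcal F(s,M)$, for an integer $s\ge1$ and $M>1$, contains the CDFs supported on a compact subinterval of $[0,1]$, on which $1/M\le f\le M$ and $f,\dots,f^{(s-1)}$ are Lipschitz with constant $M$.

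Supports may vary across auctions. By "unrestricted heterogeneity" we mean that $\mu$ can be any probability law on the class. We say that a function has $j$ bounded derivatives if its derivatives of order below $j$ are bounded and Lipschitz.

The equilibrium bid quantiles are the bounded solution of (2):

$$q(\tau)=m\int_0^1Q(\tau w)\,w^{m-1}\,dw. \tag{4}$$

Write $[\underline b,\bar b]$ for the support of $G=q^{-1}$, and $B=\xi^{-1}$ for the bidding strategy. Conversely, if $g$ is positive and continuously differentiable on a compact interval and $\xi'>0$, then $G$ is the equilibrium bid CDF for the law of $\xi(b)$. We index an auction by $F$ or by $G$, as convenient. The formula of Marmer and Shneyerov (2012) for the PDF is

$$f(\xi(b))=\frac{g(b)}{\xi'(b)},\qquad \xi'(b)=\frac nm-\frac{G(b)g'(b)}{m\,g(b)^2}. \tag{5}$$

The bids in one auction have law $P_\mu=\int G^{\otimes n}d\mu$. Two laws $\mu,\mu'$ are *observationally equivalent* if $P_\mu=P_{\mu'}$. The PDF of a randomly chosen bidder's value is the average PDF $\bar f_\mu(v)=E_\mu f(v)$.

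## 3. Identified moments

Let $t:(0,1)^n\to\mathbb R$ be bounded, measurable and symmetric. Symmetry is no restriction, because values are exchangeable.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) Any two observationally equivalent laws on $\mathcal F_\infty$ give the same value of $E\,t(v_1,\dots,v_n)$.*

*(b) There are constants $c_S$ such that, almost everywhere,*

$$t(v_1,\dots,v_n)=\sum_{S\subset\{1,\dots,n-1\}}c_S\prod_{k\in S}v_{(k)}.$$

*(c) There is a bounded function $\tilde t$ such that $E_F\,\tilde t(b_1,\dots,b_n)=E_F\,t(v_1,\dots,v_n)$ for every $F\in\mathcal F_\infty$.*

*If (b) fails, then (a) fails for two finitely supported laws.*

The function in (c) is explicit. Define the measures

$$N_0^z(a,du)=\delta_a(du),\qquad N_1^z(a,du)=a\,\delta_a(du)+m^{-1}1\{a<u<z\}\,du.$$

For $S\subset\{1,\dots,n\}$, summing over the permutations $\sigma$ of the bidders, let

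$$\tilde t_S^{\,z}(b)=\sum_\sigma\int 1\{u_1<\dots<u_n\}\prod_{k=1}^nN^z_{1\{k\in S\}}(b_{\sigma(k)},du_k). \tag{6}$$

One can take $\tilde t=\sum_Sc_S\tilde t_S^{\,1}$. For $S=\{k\}$ with $k<n$, this is (3). The average of $\tilde t$ over auctions is a mean of bounded i.i.d. variables. It is unbiased, $\sqrt L$-consistent and asymptotically normal, and it needs no bandwidth or covariates.

For example, consider selling $k$ units efficiently to $j$ bidders with unit demand and no reserve price, where $k<j\le n$. Expected revenue is $k$ times the mean of the $(k+1)$-th highest of $j$ values. Averaging over subsets of bidders expresses this linearly in $v_{(1)},\dots,v_{(n-1)}$, so it is always identified. So are the covariances between distinct ordered losing values.

In contrast, the revenue $\max(v_{(n-1)},r)\,1\{v_{(n)}\ge r\}$ violates (b) for every reserve price $r\in(0,1)$. The mean value, the winner's surplus and the average CDF at any point of $(0,1)$ violate it too. These quantities may be identified at particular $\mu$, as in Section 5, but not at all $\mu$.

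**Remark.** Since (c) holds auction by auction, the number of bidders may depend on $F_l$. Suppose Assumption 1(b) and (c) hold conditionally on $n_l$ and on an instrument that is independent of $F_l$. By (1), $2\int\xi(1-G)\,dG=2\int b(1-G)\,dG+(2/m)\int G(1-G)\,db$. Hence

$$\min(b_{1l},b_{2l})+\frac{|b_{1l}-b_{2l}|}{n_l-1}$$

has conditional mean $E_{F_l}\min(v_1,v_2)$, and is mean independent of the instrument. This gives a testable implication of private values, in the spirit of Haile et al. (2003), with endogenous participation and unrestricted heterogeneity.

## 4. The identified set for the PDF

Fix $v\in(0,1)$ and $0<\eta<\min(v,1-v)$. Let $\mathcal F_v=\{F\in\mathcal F:\eta\le F(v)\le1-\eta\}$. This keeps $v$ away from the endpoints of the supports, where $f$ jumps. The worst-case length of the identified set is

$$W_n=\sup\bigl\{|\bar f_\mu(v)-\bar f_{\mu'}(v)|:\ \mu,\mu'\text{ are laws on }\mathcal F_v,\ P_\mu=P_{\mu'}\bigr\}.$$

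**Theorem 2.** *Under Assumption 1, there are constants $0<c<C<\infty$, depending only on $(s,M,v,\eta)$, such that for all sufficiently large $n$,*

$$c\,n^{-2s}\le W_n\le C\,n^{-2s}.$$

The exponent has two sources. Across auctions, the bid placed by a bidder with value $v$ ranges over a window of length of order $1/n$. The data reveal the mean of every polynomial of degree $n$ in $G$, and such polynomials resolve a fraction $1/n$ of that window. Only features of $f$ on the scale $n^{-2}$ stay hidden.

## 5. Confidence bands

Let $\hat P$ be the empirical law of the $L$ bid vectors. Let $\mathcal A_L$ be the set of nondegenerate rectangles in $[0,1]^n$ with coordinates in $\{0,1/L,\dots,1\}$, and let $\lambda=L^{-1}\log(2L^{2n+1})$. Define

$$\hat{\mathcal M}=\Bigl\{\mu\text{ on }\mathcal F:\ |\hat P(A)-P_\mu(A)|\le\sqrt{2\lambda P_\mu(A)}+\lambda\ \text{ for all }A\in\mathcal A_L\Bigr\}. \tag{7}$$

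For a twice continuously differentiable $\Phi:\mathbb R^3\to\mathbb R$, put

$$\theta_\mu(v)=E_\mu\,\Phi\bigl(v,F(v),f(v)\bigr).$$

This includes the average PDF. The band at $v$ runs from the infimum to the supremum of $\theta_\mu(v)$ over $\hat{\mathcal M}$. Projecting a confidence set in this way is a familiar device; see Ignatiadis and Wager (2022). The issue is how wide the result is.

Write $\mu_0$ for the true law and $r_L=(\log L/L)^{s/(2s+3)}$. The next assumption is used only to evaluate the width. Neither the construction nor the coverage relies on it.

**Assumption 2.** $\mu_0=\sum_{k=1}^K\pi_k\delta_{F_k}$, with $\pi_k>0$ and $F_k\in\mathcal F$. The highest bids $\bar b_1,\dots,\bar b_K$ differ from one another and from all of $\underline b_1,\dots,\underline b_K$.

From here on, subscripts on $F$, $G$ and $B$ index types. Assumption 2 always holds for $K=1$. By (4), it also holds for distinct stochastically ordered types with a common lowest value. Let $D$ be the set of all $\underline b_k$ and $\bar b_k$, and define the finite set

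$$\mathcal E=\{v:\ v\in\operatorname{supp}F_k\text{ and }B_k(v)\in D\text{ for some }k\}.$$

For $K=1$, it consists of the two endpoints of the support of values.

**Theorem 3.** *Let Assumption 1 hold, with $n\ge2$ fixed and $\mu_0$ a law on $\mathcal F$.*

*(a) For every $\mu_0$ and $L$, $\Pr(\mu_0\in\hat{\mathcal M})\ge1-1/L$.*

*(b) Let Assumption 2 hold, and let $I\subset[0,1]\setminus\mathcal E$ be compact. There is a constant $C$, depending on $(\mu_0,I,\Phi,n,s,M)$, such that for all large $L$, whenever $\mu_0\in\hat{\mathcal M}$,*

$$\sup_{\mu\in\hat{\mathcal M}}\ \sup_{v\in I}|\theta_\mu(v)-\theta_{\mu_0}(v)|\le C\,r_L.$$

*(c) Suppose in addition that $F_1\in\mathcal F(s,M')$ for some $M'<M$, and that $I$ contains an interval interior to the support of $F_1$. Take any band for $\bar f_\mu$ on $I$ with coverage at least $1-\alpha$ at all $K$-point laws on $\mathcal F$. For some $c>0$, its maximal width is at least $c\,r_L$ with probability at least $1-2\alpha-o(1)$ under $\mu_0$.*

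The supremum in (b) includes laws with infinite-dimensional heterogeneity. To see why they cost nothing in rate, take $K=1$. Undetected heterogeneity biases (5) only at second order, through terms such as the variance of $g'$ across auctions. Two bids from the same auction measure that variance. At bandwidth $\sqrt h$, they bound it with smoothing error $h^s$ and sampling error $L^{-1/2}h^{-3/2}$. These are also the errors in estimating $g'$ itself at bandwidth $h$.

Now let a seller with own value $c_0$ use the reserve price $r$ in all auctions. Her expected profit is

$$\Pi_\mu(r)=-\int_r^1\theta_\mu(v)\,dv,\qquad\text{where }\Phi(v,F,f)=nF^{n-1}\{1-F-(v-c_0)f\}.$$

Let $\hat R$ collect the maximizers of $\Pi_\mu$ on $[0,1]$ for all $\mu\in\hat{\mathcal M}$.

**Corollary 1.** *Under Assumption 1, for every $\mu_0$ on $\mathcal F$, the set $\hat R$ contains all optimal reserve prices with probability at least $1-1/L$. Suppose also that Assumption 2 holds, that $\Pi_{\mu_0}$ has a unique maximizer $r_0\in(0,1)\setminus\mathcal E$, and that $(r_0-r)\Pi_{\mu_0}'(r)\ge c(r-r_0)^2$ near $r_0$ for some $c>0$. Then $\hat R$ has diameter $O_p(r_L)$.*

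The band is also consistent at the usual models with a continuum of types. For this we need $\mu_0$ to be unique among all laws on $\mathcal F$, including unordered ones.

**Proposition 1.** *Let Assumption 1 hold with $n\ge3$. Let $\mu_0$ be concentrated on a subset of $\mathcal F$ that is totally ordered by first-order stochastic dominance. Then the maximal width of the band tends to zero in probability on every compact set none of whose points is an endpoint of $\operatorname{supp}F$ with positive $\mu_0$-probability.*

Additive and multiplicative heterogeneity within $\mathcal F$ are special cases.

## 6. Concluding remarks

Inference in first-price auctions does not require a model of what the econometrician fails to observe. The moments in Theorem 1 can always be estimated by sample means. For the PDF and the reserve price, one can report a confidence set that is always valid and that attains the GPV rate under the conditions of Theorem 3 and Corollary 1.

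Three limitations remain. The band requires $s$ and $M$. It is defined by an infinite-dimensional optimization, whose computation we have not studied. Finally, we have not determined its rate with a continuum of types or with continuous observed covariates.

## Appendix. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We write $x\lesssim y$ for $x\le Cy$.

**Lemma 1.** *Uniformly in $n$ and $F\in\mathcal F$, the functions $g$ and $\xi'$ are bounded above and away from zero on $[\underline b,\bar b]$, and $G$ has $s+1$ bounded derivatives there. On the part of the support where $G\ge\eta>0$, it has one more derivative, bounded by $C_\eta n$. Under uniform convergence of CDFs, $\mathcal F$ is compact, and $G$ and the endpoints of both supports are continuous in $F$.*

**Proof.** Since $Q'=1/f(Q)$, the function $Q$ has $s+1$ bounded derivatives. By (4) so does $q$, and $1/(2M)\le q'\le M$. The identity $q'=m(Q-q)/\tau$ gives one more derivative on $\tau\ge\eta$, of size $O(n)$. Now use $G=q^{-1}$ and $\xi'(q)=Q'/q'$. The last sentence follows from the Arzelà–Ascoli theorem applied to $Q$, together with (4). ∎

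We will also use the following fact. If $g_x$ is affine in $x$, then $g_x^{\otimes n}$ is a polynomial of degree at most $n$ in $x$. For equally spaced $x_0,\dots,x_{n+1}$, therefore,

$$\sum_{i=0}^{n+1}(-1)^i\,2^{-n}\binom{n+1}{i}g_{x_i}^{\otimes n}=0. \tag{A.1}$$

When these densities belong to the model, the even and odd terms define observationally equivalent laws.

### Proof of Theorem 1

For $z\ge\bar b$, Eq. (1) gives

$$\int N_1^z(a,du)\,G(da)=\xi(u)\,G(du)+m^{-1}1\{\bar b<u<z\}\,du. \tag{A.2}$$

The bids are independent given $F$, and $\xi$ is increasing. Hence, for every $S\subset\{1,\dots,n\}$,

$$E_F\,\tilde t_S^{\,\bar b}=n!\int_{u_1<\dots<u_n}\prod_{k\in S}\xi(u_k)\,dG^{\otimes n}=E_F\prod_{k\in S}v_{(k)}. \tag{A.3}$$

If $n\notin S$, then $u_n$ in (6) is one of the bids, so $\tilde t_S^{\,\bar b}=\tilde t_S^{\,1}$ almost surely. Thus (b) implies (c). Clearly (c) implies (a).

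We now assume (a) for finitely supported laws only, and derive (b).

*Step 1: nonincreasing bid densities.* For $0<a<z<1$, let $\mathcal C(a,z)$ be the convex set of bounded nonincreasing PDFs on $[a,z]$ with $g(z-)>1/(m(1-z))$. For such $g$, let $F$ be the law of $\xi(b)$ and put $T(g)=\int t\,dF^{\otimes n}$.

Since $\xi(b)-b$ is nondecreasing, $F$ has a PDF bounded by $\sup g$. If $g_N\to g$ boundedly and almost everywhere in $\mathcal C(a,z)$, the value laws converge weakly and have uniformly bounded PDFs. Approximating $t$ in $L^1$ by continuous functions gives $T(g_N)\to T(g)$.

Replace $G$ by its Bernstein polynomials on $[a,z]$. This operation is linear and preserves $\mathcal C(a,z)$. It produces bid CDFs of members of $\mathcal F_\infty$, and by concavity their PDFs converge boundedly and almost everywhere. Apply (a) and (A.1) to these approximations and pass to the limit. It follows that the differences of order $n+1$ of $T$ vanish along every segment in $\mathcal C(a,z)$.

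*Step 2: filling a gap in the support.* Suppose $g\in\mathcal C(a,z)$ jumps from $g_-$ down to $g_+$ at an interior point $b_0$. Put $\beta=G(b_0)/m$. Then $F$ has no mass in the gap $(b_0+\beta/g_-,\,b_0+\beta/g_+)$. Define

$$\psi(v)=\int t(v,\cdot)\,dF^{\otimes m},\qquad \omega(y)=y\,\psi(b_0+\beta/y)\quad\text{for }g_+<y<g_-.$$

Fix $y\in(g_+,g_-)$. For small $\epsilon$, the intermediate value theorem gives a window of length $\epsilon$ that contains $b_0$ and has $G$-mass $\epsilon y$. Let $u\in[0,1]$ be the relative position in the window. Replace $g$ there by

$$\gamma_x(u)=y+x(1-2u),\qquad 0<x<\min(y-g_+,\,g_--y).$$

The new PDF $g_{\epsilon,x}$ lies in $\mathcal C(a,z)$ and is affine in $x$. Outside the window, $G$ and $\xi$ are unchanged. So $F$ loses a measure of mass $\epsilon y$ that does not depend on $x$, and gains a measure $\epsilon\nu_{\epsilon,x}$.

Here $\nu_{\epsilon,x}$ is the image of $\gamma_x(u)\,du$ under the new inverse strategy. That map equals $b_0+\beta/\gamma_x(u)+O(\epsilon)$, and its derivative in $u$ is bounded below uniformly in $\epsilon$. Thus $\nu_{\epsilon,x}$ converges weakly with bounded densities. Expanding the $n$-fold product measure gives

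$$T(g_{\epsilon,x})=C(\epsilon,y)+n\epsilon\,\frac1{2x}\int_{y-x}^{y+x}\omega+o(\epsilon),$$

where $C(\epsilon,y)$ does not depend on $x$.

By Step 1, the continuous function $x\mapsto(2x)^{-1}\int_{y-x}^{y+x}\omega$ has vanishing differences of order $n+1$. It is therefore a polynomial of degree at most $n$. Multiply by $2x$ and differentiate $n+2$ times in $x$. As distributions in $(x,y)$,

$$\omega^{(n+1)}(y+x)+(-1)^{n+1}\omega^{(n+1)}(y-x)=0.$$

Differentiating in $y+x$ with $y-x$ fixed gives $\omega^{(n+2)}=0$. Consequently, almost everywhere in the gap,

$$\psi(v)=\alpha_0+\alpha_1v+\sum_{j=1}^n\frac{\zeta_j}{(v-b_0)^j}. \tag{A.4}$$

*Step 3: the poles vanish.* Take $\delta>0$, a closed interval $J\subset(2\delta,1)$, and closed intervals $A_1,\dots,A_N\subset(2\delta,1)\setminus J$, with at least one on each side of $J$. Let $F_p$ spread a small mass $p_j>0$ uniformly on each $A_j$, and the remaining mass $p_0$ uniformly on $[\delta,2\delta]$. Define $q$ by (4).

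On $[0,p_0]$, $q$ is linear. On $[p_0,1]$, Eq. (2) gives $\tau\,dq'=m\,dQ-nq'\,d\tau$. For small $p_1,\dots,p_N$, we have $q'\le2m$ and $dQ\ge2n\,d\tau$ there. Hence $q$ is convex, and the bid PDF belongs to some $\mathcal C(a,z)$.

Thus (A.4) holds on $J$, for a function $\psi_p$ and a point $b_0(p)$. By (4), $b_0(p)$ is the expected maximum of $m$ draws from $F_p$ conditioned to lie below $J$. It is a nonconstant rational function of $p$.

On the other hand, $\psi_p$ is a polynomial in $p$ with coefficients in $L^\infty(J)$. So the functions $\psi_p$ span a finite-dimensional space, and the set of $p$ for which $\psi_p$ is not affine is open. If this set were nonempty, $b_0(p)$ would take infinitely many values on it. That is impossible, because rational functions with one pole each, at distinct points, are linearly independent.

Hence $\psi_p$ is affine on $J$ for an open set of $p$. So is each of its coefficients as a homogeneous polynomial in $(p_0,\dots,p_N)$. In particular, the integral of $t(v,\cdot)$ over any product of $m$ of the intervals $A_j$ is affine in $v\in J$.

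Since $\delta$ and the intervals are arbitrary, $\partial^2t/\partial v_k^2=0$ as a distribution on $\{0<v_1<\dots<v_n<1\}$, for every $k$. This set is connected, and all derivatives of total order $n+1$ vanish on it. Therefore $t$ agrees almost everywhere with a polynomial that is affine in each variable:

$$t=\sum_{S\subset\{1,\dots,n\}}c_S\prod_{k\in S}v_{(k)}=t_0(v_{(1)},\dots,v_{(m)})+v_{(n)}\,t_1(v_{(1)},\dots,v_{(m)}).$$

*Step 4: the winning value.* Put $\tilde t^{\,z}=\sum_Sc_S\tilde t_S^{\,z}$. Fix $F\in\mathcal F_\infty$ with bid PDF $g$ on $[a,z]$. Let $g_*$ be a smooth PDF with compact support in $(a,z)$.

For small $x$, $(1-x)g+xg_*$ is the bid PDF of a member of $\mathcal F_\infty$. Extrapolate its $n$-fold product from $n+1$ small values of $x$ to $x=1$ by Lagrange's formula. This writes $g_*^{\otimes n}$ as a finite signed mixture, of total mass one, of models with highest bid $z$. By (A.3), the same mixture of the values of $E_F\,t$ equals $\int\tilde t^{\,z}g_*^{\otimes n}$.

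Stretching $F$ slightly about $a$ gives the same conclusion for every $z'$ slightly above $z$. The positive and negative parts of the difference between the two mixtures, once normalized, are observationally equivalent. So (a) gives

$$\int\bigl(\tilde t^{\,z'}-\tilde t^{\,z}\bigr)\,g_*^{\otimes n}=0.$$

Let $g_*\to g$ in $L^1$ and use (A.2). To first order in $z'-z$, only $u_n$ can fall in $(z,z')$. Hence

$$0=(z'-z)\,\frac nm\,E_F\,t_1(w_{(1)},\dots,w_{(m)})+O\bigl((z'-z)^2\bigr),$$

where $w_1,\dots,w_m$ are i.i.d. from $F$. The expectation therefore vanishes on $\mathcal F_\infty$. By weak continuity, it vanishes for all finitely supported $F$ on $(0,1)$. Comparing coefficients in the probabilities of the atoms gives $t_1=0$, which is (b). ∎

### Proof of Theorem 2

Constants in this proof do not depend on $n$.

*Upper bound.* By (2) and Lemma 1, $|G-F|\le C/n$. For large $n$, there is thus a fixed neighborhood $U$ of $v$ on which $\eta/2\le G\le1-\eta/2$ for all $F\in\mathcal F_v$. On $U$, the vector

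$$u(b)=\bigl(G(b),\,g(b),\,g'(b)/m\bigr)$$

has $s$ uniformly bounded derivatives, and its last coordinate is $O(1/n)$. By (5), $f(v)=\Psi(u(B(v)))$, where $\Psi(u)=u_2/(n/m-u_1u_3/u_2^2)$. Both $\Psi$ and $u_1/u_2$ are smooth, uniformly in $n$, on a fixed box containing all values of $u$.

Say that a functional of $G$ has *degree at most $k$* if it is an integral, against a finite signed measure, of products of at most $k$ factors $G^{(i)}(b)$ with $b\in U$ and $i\le s+1$. For $k\le n$, its mean is determined by $P_\mu$: differentiate the joint CDF $E_\mu\prod_jG(b_j)$.

Call a uniformly bounded functional *approximable* if, for every $\delta>0$, it is within $O(n^{-2s})$ of a functional of degree at most $\delta n$, uniformly on $\mathcal F_v$. It suffices to show that $f(v)$ is approximable.

We use Jackson's theorem in the following form. On a box, for each integer $j\ge1$, there are bounded linear operators from the continuous functions to the polynomials of degree at most $k$ with the following property. If a function and its first $j$ derivatives are bounded by one, the uniform approximation error is at most $C_jk^{-j}$. Three facts follow.

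(i) Smooth functions of $u(v)$ are approximable. Sums and products of approximable functionals are approximable.

(ii) If $X$ is approximable and $X-u(v)=O(1/n)$, then smooth functions of $X$ are approximable. To see this, expand about $u(v)$ to order $2s$ and use (i).

(iii) Let $\rho=G/g$ and $b_1=v-\rho(v)/m$. For each fixed $j$, $u(b_1+j/n^2)$ is approximable.

To prove (iii), split $u$ into its Taylor polynomial of degree $s-1$ at $v$ and a remainder $R$. The Taylor coefficients are bounded and of degree one, so (i) handles the polynomial part. Within $C/n$ of $v$, we have $R^{(i)}=O(n^{i-s})$ for $i\le s$. By the chain rule, the function

$$(y_1,y_2)\mapsto R\bigl(v-y_1/(my_2)+j/n^2\bigr)$$

and its first $s$ derivatives are $O(n^{-s})$. Its Jackson polynomial of degree $k$, with $k$ proportional to $n$, has error $O(n^{-2s})$ and coefficients of degree one in $G$. Substituting $(y_1,y_2)=(G(v),g(v))$ gives a functional of degree at most $k+1$. This proves (iii).

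Now let $b_{i+1}=v-\rho(b_i)/m$. This map has fixed point $B(v)$ and Lipschitz constant $O(1/n)$. Hence $b_i-B(v)=O(n^{-i-1})$, and

$$x_i=n^2(b_{i+1}-b_1)=\frac{n^2}{m}\{\rho(v)-\rho(b_i)\}$$

is bounded. Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$. Interpolation gives

$$u(b_{i+1})=u(b_1)+\sum_{j=0}^{s-1}\ell_j(x_i)\bigl\{u(b_1+j/n^2)-u(b_1)\bigr\}+O(n^{-2s}).$$

Suppose $u(b_i)$ is approximable, as it is for $i=1$. By (ii), $x_i$ can be approximated with error $O(n^{1-2s})$. The terms in braces are approximable and of size $O(n^{-2})$. So $u(b_{i+1})$ is approximable. By induction and (ii), $f(v)=\Psi(u(b_{2s}))+O(n^{-2s})$ is approximable.

*Lower bound.* Uniform values on $[0,1]$ give $G(b)=nb/m$. Let $\chi\in C_c^\infty(0,1)$ equal $b-v$ near $v$. For a small fixed $\kappa>0$, put $x_i=\kappa i/(n+1)$ for $i=0,\dots,n+1$.

For large $n$, Eqs. (1) and (5) show that the bid CDF $nb/m+x_i\chi(b)$ has $f(v)=1+mx_i/n$, and that its bid at value $v$ is

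$$\beta_i=\frac{mv}{n}\Bigl(1+\frac{x_i}{n+mx_i}\Bigr).$$

These points are at least $2w$ apart, where $w=\kappa v/(32n^2)$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. On $[0,m/n]$, set

$$G_x(b)=\frac{nb}{m}+x\chi(b)+\kappa\,n\,w^{s+2}\sum_{i=0}^{n+1}(-1)^i\phi\Bigl(\frac{b-\beta_i}{w}\Bigr).$$

For $0\le x\le\kappa$, the vector $u$ and its first $s$ derivatives differ by $O(\kappa)$ from those of the uniform model. By (5), the value distribution belongs to $\mathcal F_v$ if $\kappa$ is small, uniformly in large $n$.

At $\beta_i$, the last term leaves $G$ and $g$ unchanged and adds $(-1)^i\kappa nw^s$ to $g'$. Therefore

$$f_{x_i}(v)=1+mx_i/n+(-1)^id_i,\qquad d_i\ge c\,w^s.$$

Apply (A.1). The part that is affine in $x_i$ cancels, so the two observationally equivalent laws have average PDFs at least $2cw^s$ apart. ∎

### Proof of Theorem 3

**Part (a).** By Bernstein's inequality, each constraint in (7) fails at $\mu_0$ with probability at most $2e^{-L\lambda}=L^{-2n-1}$. There are at most $L^{2n}$ constraints.

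**Part (b).** Put $\varepsilon=(\log L/L)^{1/2}$ and define $h$ by $\varepsilon=h^{s+3/2}$, so that $r_L=h^s$. Let $\mu$ and $\mu_0$ belong to $\hat{\mathcal M}$, and write $E$ and $E_0$ for their expectations. All bounds below are uniform in $\mu$ and in $v\in I$.

*Step 1: moments controlled by the data.* Write $G[e]=\int e\,dG$. For $h\le w\le1$, call $e$ a *$w$-kernel* if it vanishes outside an interval of length $2w$ and has total variation $O(1/w)$ on $\mathbb R$. Then $G[e]=O(1)$ on $\mathcal F$.

Bid PDFs are uniformly bounded, and rounding a rectangle to the grid changes its probability by $O(1/L)$. By (7), the probabilities under $\mu$ and $\mu_0$ that two bids lie in given intervals of lengths at most $2w$ and $2w'$ differ by $O(\varepsilon\sqrt{ww'}+\varepsilon^2)$. A $w$-kernel is an integral of indicators of such intervals against a signed measure of mass $O(1/w)$. Since $\varepsilon\le h$, a $w$-kernel $e$ and a $w'$-kernel $e'$ satisfy

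$$\bigl|(E-E_0)\,G[e]\,G[e']\bigr|\lesssim\varepsilon/\sqrt{ww'}. \tag{A.5}$$

Only $g_k$ jumps at $\bar b_k$, so $G_1,\dots,G_K$ are linearly independent. Choose step functions $e_1,\dots,e_K$ on $[0,1]$ with $G_j[e_k]=1\{j=k\}$ and $\sum_ke_k=1$. Put

$$a_k=G[e_k],\qquad G^\perp=G-\sum_ka_kG_k.$$

Under $\mu_0$, $G^\perp=0$. Expanding the square and using (A.5), we obtain for every $w$-kernel

$$E\,G^\perp[e]^2\lesssim\varepsilon/w. \tag{A.6}$$

*Step 2: $\mu$ concentrates near the true types.* Suppose a member of $\mathcal F$ has $G^\perp=0$. Its bid PDF drops by $a_jg_j(\bar b_j-)$ at $\bar b_j$. A bid PDF has just one upward and one downward jump, so at most one $a_j$ is positive and at most one is negative. Since $\sum_ja_j=1$, there are two cases. Either $G$ is one of the $G_k$, or it has support $[\bar b_j,\bar b_k]$, with $a_j\le-c$, $a_k\ge1$ and all other coefficients zero. Let $\mathcal S$ be the compact, possibly empty, set of members of the second kind.

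Choose small disjoint open neighborhoods $\mathcal N_k$ of $G_k$ for $k\ge1$, and $\mathcal N_0$ of $\mathcal S$. Lemma 1 allows us to arrange the following.

- On $\mathcal N_k$ with $k\ge1$, the endpoints of the bid support stay away from $\bar b_j$ for $j\ne k$. The endpoints of both supports are close to those of type $k$, and those of the value support stay away from $I$.
- On $\mathcal N_0$, $\sum_{i\ne j}a_ia_j\le-c$.
- On all the neighborhoods, the endpoints of the bid support stay away from $\mathcal B=\bigcup_kB_k(I\cap\operatorname{supp}F_k)$. This is possible because $\mathcal B$ is compact and disjoint from $D$.

Let $\mathcal R$ be the rest of $\mathcal F$. By compactness, $\int_0^1G^\perp(b)^2db\ge c$ on $\mathcal R$. So (A.6) gives $\mu(\mathcal R)\lesssim\varepsilon$.

Let $\varphi$ be a polynomial on $[0,1]$, extended by zero, with integral one and vanishing moments of orders $1,\dots,s$. Define the $w$-kernel

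$$J_{j,w}(b)=\frac{\varphi((\bar b_j-b)/w)-\varphi((b-\bar b_j)/w)}{w\,g_j(\bar b_j-)},$$

which measures the jump at $\bar b_j$. For small $w$, Lemma 1 and Taylor's theorem give

$$\begin{aligned}G[J_{j,w}]&=a_j+G^\perp[J_{j,w}]+O(w^{s+1})&&\text{on }\mathcal F,\\ G[J_{j,w}]&=O(w^{s+1})&&\text{on }\mathcal N_k,\ k\notin\{0,j\}.\end{aligned} \tag{A.7}$$

The bounded variable $Z=\sum_{i\ne j}G[J_{i,h}]\,G[J_{j,h}]$ is thus $O(h^{s+1})$ on $\mathcal N_1,\dots,\mathcal N_K$. By (A.5), $|EZ|\lesssim\varepsilon/h$. On $\mathcal N_0$, the first line of (A.7) gives $Z\le-c/2+C\sum_jG^\perp[J_{j,h}]^2$. Taking expectations and using (A.6), we conclude that

$$\mu(\mathcal N_0)\lesssim\varepsilon/h=h^{s+1/2},\qquad\mu(\mathcal R)\lesssim h^{s+3/2}. \tag{A.8}$$

*Step 3: second moments.* For $k\ge1$, let $1_k$ be the indicator of $\mathcal N_k$, and put $\Delta=G-G_k$ on that set. For $j\ne k$, we have $\Delta[e_j]=a_j$ there. Use (A.6) and (A.7) with $w=\sqrt h$ to get

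$$E\,1_k\Delta[e_j]^2\lesssim\varepsilon/\sqrt h+h^{s+1}\lesssim h^{s+1}.$$

This also holds for $j=k$, since $\sum_j\Delta[e_j]=0$. As $\Delta=G^\perp+\sum_j\Delta[e_j]G_j$, every $w$-kernel satisfies

$$E\,1_k\Delta[e]^2\lesssim\varepsilon/w+h^{s+1}. \tag{A.9}$$

On all the neighborhoods, $G$ has $s+2$ bounded derivatives near each $b\in\mathcal B$. For $1\le i\le s+1$, a standard higher-order derivative kernel therefore provides a $w$-kernel $e_{i,w}$ with

$$G[e_{i,w}]=w^{i-1}G^{(i)}(b)+O(w^{s+1}).$$

Apply (A.9) to $1_{[0,b]}$ and to $e_{i,\sqrt h}$. For $b\in\mathcal B$, this yields

$$E\,1_k\Delta(b)^2\lesssim h^{s+1},\qquad E\,1_k\Delta^{(i)}(b)^2\lesssim h^{s+2-i}\quad(1\le i\le s+1). \tag{A.10}$$

*Step 4: first moments.* Let $p_k=\mu(\mathcal N_k)$ and $d_k[e]=E\,1_k\Delta[e]$. For any bounded $\Lambda$,

$$\begin{aligned}(E-E_0)\,a_kG[\Lambda]={}&(p_k-\pi_k)G_k[\Lambda]+d_k[\Lambda]+\sum_{j=1}^Kd_j[e_k]\,G_j[\Lambda]\\&+\sum_{j=1}^KE\,1_j\Delta[e_k]\Delta[\Lambda]+E\,1_{\mathcal N_0\cup\mathcal R}\,a_kG[\Lambda].\end{aligned} \tag{A.11}$$

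We use this identity three times.

First take $\Lambda=J_{i,h}$ with $i\ne k$. The left side is $O(h^{s+1})$ by (A.5). By (A.7), the first three terms on the right add up to $d_i[e_k]+O(h^{s+1})$. The fourth is $O(h^{s+3/4})$, by (A.9) and the Cauchy–Schwarz inequality. The fifth is $O(h^{s+1/2})$ by (A.8). So $d_i[e_k]=O(h^{s+1/2})$. This extends to $i=k$, because $\sum_kd_i[e_k]=0$.

Next take $\Lambda=1$. This gives $p_k-\pi_k=O(h^{s+1/2})$.

Finally, for $b\in\mathcal B$, take $\Lambda=1_{[0,b]}$, $e_{1,h}$ and $h^{-1}e_{2,h}$ in turn. On all the neighborhoods, $G[\Lambda]=G^{(i)}(b)+O(h^s)$ with $i=0,1,2$ respectively, and this is bounded. On $\mathcal R$, $G[\Lambda]=O(1/h)$. The left side of (A.11) is $O(\varepsilon h^{-3/2})=O(h^s)$. The first and third terms on the right are $O(h^{s+1/2})$ by what we just proved. So are the fourth, by (A.9) and (A.10), and the fifth, by (A.8). Therefore

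$$E\,1_k\Delta^{(i)}(b)=O(h^s),\qquad i=0,1,2. \tag{A.12}$$

*Step 5: from bids to values.* Fix $v\in I$ and $k\ge1$. If $v\notin\operatorname{supp}F_k$, then $\Phi(v,F(v),f(v))$ is constant on $\mathcal N_k$. Otherwise put $b=B_k(v)$, $b'=B(v)$ and $A=|\Delta(b)|+|\Delta'(b)|$. Below, "linear" means linear in $\Delta(b),\Delta'(b),\Delta''(b)$, with bounded coefficients that do not depend on $G$.

By (1), $\xi(b)-\xi_k(b)$ is $O(A)$, and is linear up to $O(A^2)$. Since $\xi(b')=\xi_k(b)$ and $\xi'\ge c$, we have $|b'-b|\lesssim A$. Also $\xi'(b)-\xi_k'(b)=O(A+|\Delta''(b)|)$. Expanding $\xi(b')$ about $b$ then shows that $b'-b$ is linear up to $O(A^2+A|\Delta''(b)|)$.

If $s\ge2$, then for $i=0,1,2$,

$$G^{(i)}(b')-G_k^{(i)}(b)=\Delta^{(i)}(b)+G_k^{(i+1)}(b)(b'-b)+O\bigl(A^2+A|\Delta^{(i+1)}(b)|\bigr).$$

If $s=1$, the left side is $\Delta^{(i)}(b)+O(A)$.

By (5) and Lemma 1, $\Phi(v,F(v),f(v))$ is a twice continuously differentiable function of $(G,G',G'')(b')$ near the compact set of possible values. Its deviation from $\Phi(v,F_k(v),f_k(v))$ is therefore linear up to a remainder of order

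$$A^2+\Delta''(b)^2+A|\Delta'''(b)|\quad\text{if }s\ge2,\qquad A+\Delta''(b)^2\quad\text{if }s=1.$$

In both cases, (A.10) and the Cauchy–Schwarz inequality bound the integral of the remainder over $\mathcal N_k$ by $Ch^s$. The linear part has integral $O(h^s)$ by (A.12). Summing over $k$, and using (A.8) and $p_k-\pi_k=O(h^{s+1/2})$, proves (b).

**Part (c).** We use the standard testing argument for the length of confidence sets; cf. Low (1997). Take $\phi$ as in the proof of Theorem 2. Choose $N\ge c/h$ points $\beta_j$, at least $2h$ apart, in the image under $B_1$ of a compact subinterval of $I$ interior to the support. Let $\mu_j$ be $\mu_0$ with $G_1$ replaced by

$$G_1(b)+\kappa h^{s+2}\phi\bigl((b-\beta_j)/h\bigr).$$

The derivatives up to order $s+2$ change by $O(\kappa)$. By (5), the new type lies in $\mathcal F$ for small $\kappa$, and $\bar f_{\mu_j}$ differs from $\bar f_{\mu_0}$ by at least $c\kappa h^s$ at $\xi_1(\beta_j)$.

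Reveal the type of every auction, which can only increase total variation distances. Let $Z_j$ be the likelihood ratio of $\mu_j$ to $\mu_0$. The perturbations of $g_1$ integrate to zero and have disjoint supports, so $E_0Z_iZ_j=1$ for $i\ne j$. Also

$$E_0Z_j^2\le\exp(C\kappa^2Lh^{2s+3})=L^{C\kappa^2}.$$

For small $\kappa$, it follows that $E_0(N^{-1}\sum_jZ_j-1)^2\to0$.

Under the equal mixture of the alternatives, the band contains some $\bar f_{\mu_j}$ with probability at least $1-\alpha$. Under $\mu_0$, it therefore contains both some $\bar f_{\mu_j}$ and $\bar f_{\mu_0}$ with probability at least $1-2\alpha-o(1)$. ∎

### Proof of Corollary 1

Coverage follows from Theorem 3(a). For the diameter, work on the event $\mu_0\in\hat{\mathcal M}$. The functions $\theta_\mu$ are uniformly bounded and $\mathcal E$ is finite. So Theorem 3(b) implies that $\Pi_\mu\to\Pi_{\mu_0}$, uniformly in $r$ and $\mu\in\hat{\mathcal M}$. All maximizers thus eventually lie in any given neighborhood of $r_0$. In a small enough neighborhood, Theorem 3(b) shows that $\Pi_\mu'(r)=\theta_\mu(r)$ has the sign of $r_0-r$ for almost every $r$ with $|r-r_0|>Cr_L$. ∎

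### Proof of Proposition 1

The closure of a totally ordered set is totally ordered, and by (4), $\bar b$ is continuous and one-to-one on it. Under $\mu_0$, we can therefore write $G=G_{\bar b}$ for a measurable family $(G_z)$. Put $\gamma=g(\bar b-)$ and $\gamma_z=g_z(z-)$.

Let $P_\mu=P_{\mu_0}$. We first show that $\mu=\mu_0$. Since $g$ is Lipschitz on its support, $S_w(z)=\{2G(z)-G(z-w)-G(z+w)\}/w$ satisfies

$$S_w(z)=\gamma\,(1-|z-\bar b|/w)_+-g(\underline b+)\,(1-|z-\underline b|/w)_++O(w).$$

For bounded continuous $\varphi$ and any $b$, it follows that, boundedly as $w\to0$,

$$\frac3{2w}\int\varphi(z)\,S_w(z)^2\,G(\min(z,b))\,dz\ \to\ \varphi(\bar b)\,\gamma^2\,G(b).$$

The left side is cubic in $G$ and $n\ge3$. So the right side has the same mean under $\mu$ and $\mu_0$.

Taking $b=1$ shows that the weighted measures $\gamma^2\mu$ and $\gamma^2\mu_0$ give $\bar b$ the same distribution $\nu$. For general $b$, we find that under $\gamma^2\mu$ the conditional mean of $G$ given $\bar b=z$ is $G_z$. Taking left derivatives at $z$, the conditional mean of $\gamma$ is $\gamma_z$. Jensen's inequality now gives

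$$1=\int\gamma^{-2}\,\gamma^2d\mu\ \ge\ \int\gamma_z^{-2}\,\nu(dz)=1.$$

By strict convexity, $\gamma=\gamma_{\bar b}$ almost surely under $\mu$. The weights can thus be removed: $\bar b$ has the same law under $\mu$ and $\mu_0$, and $E_\mu[G\mid\bar b]=G_{\bar b}$. Two bids determine the mean of $G(b)^2$, so

$$E_\mu\{G(b)-G_{\bar b}(b)\}^2=E_\mu G(b)^2-E_{\mu_0}G(b)^2=0.$$

Hence $\mu=\mu_0$.

On the event $\mu_0\in\hat{\mathcal M}$, the joint bid CDFs of all $\mu\in\hat{\mathcal M}$ are within $O(\sqrt\lambda)$ of that of $\mu_0$. By compactness and uniqueness, any sequence $\mu_L$ with this property converges weakly to $\mu_0$. The map $(v,F)\mapsto\Phi(v,F(v),f(v))$ is bounded, and is continuous wherever $v$ is not an endpoint of $\operatorname{supp}F$. For any $v_L\to v$ in the given compact set, both $\theta_{\mu_L}(v_L)$ and $\theta_{\mu_0}(v_L)$ therefore tend to $\theta_{\mu_0}(v)$. Together with Theorem 3(a), this proves the claim. ∎
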